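# ORDER STATISTICS AT RANDOM SAMPLE SIZES AND MICROSCOPIC SETS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,X_2,\ldots$ be independent and uniform on $(0,1)$. Write $F_N$ for the empirical df of the first $N$ of them and $X_{N1}\le\cdots\le X_{NN}$ for their order statistics, so that $F_N^{-1}(t)=X_{N,\lceil Nt\rceil}$. Given a finite signed measure $\nu$ on $(0,1)$ and a $|\nu|$-integrable Borel function $g$, put

$$T_N=\int g\circ F_N^{-1}\,d\nu=N^{-1}\sum_{i=1}^N c_{Ni}\,g(X_{Ni}),\qquad \mu=\int g\,d\nu, \tag{1.1}$$

where $c_{Ni}=N\nu\big(((i-1)/N,\,i/N]\big)$. With $I$ the identity function, define

$$U_N=N^{1/2}(F_N-I),\qquad V_N=N^{1/2}(F_N^{-1}-I),\qquad L_N=N^{1/2}(g\circ F_N^{-1}-g),$$

and let $\|f\|_\nu=\int|f|\,d|\nu|$.

**Remark.** For observations with a continuous df $F$, read $g\circ F^{-1}$ for $g$. The total variation distances below are unaffected, because $F^{-1}$ is one-to-one.

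A *random sample size* is a sequence of positive integer valued rv's $N_n$, defined on the same space as the $X_i$, with $N_n/n\to_p1$. We call it a *stopping rule* if each $N_n$ is a stopping time for $X_1,X_2,\ldots$.

Shorack [14] obtains asymptotic normality from the convergence of $L_N$ in $\|\cdot\|_\nu$, and observes in his Section 8 that his results remain true at a random sample size. His argument uses the derivative of $g$. We ask whether the passage to a random sample size needs any smoothness at all. For which $\nu$ is it automatic?

The answer involves a class of sets from real analysis. A set $A$ is *microscopic* [3] if, for every $\epsilon>0$, it can be covered by intervals $I_1,I_2,\ldots$ with lengths $|I_k|\le\epsilon^k$. Consider the condition

**(C1)** $|\nu|(A)=0$ for every microscopic Borel set $A$.

Our main result, Theorem 5.2, is that (C1) is necessary and sufficient for the laws of $F_{N_n}^{-1}(t)$ and $F_n^{-1}(t)$ to merge in total variation, in $|\nu|$-measure, for every random sample size. Thus a stopping rule can make all the sample quantiles with levels in a given compact microscopic set asymptotically singular to their usual laws. No random sample size has any such effect when the levels are weighted by a measure satisfying (C1).

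Sections 2 and 3 are preparatory. Section 4 proves sufficiency, in the form of a maximal inequality that is uniform over all bounded measurable functions. Section 5 proves necessity. In Section 6 we show that, under (C1) and an integrable bound on the difference quotients of $g$, any limit law of $N^{1/2}(T_N-\mu)$ is also its limit law at a random sample size. Section 7 gives a converse with a single function $g$, for measures carried by compact microscopic sets with suitable gaps. This identifies Dini's condition as the exact requirement on the modulus of continuity of $\nu$. Earlier work is discussed in Section 8.

**2. Some preliminary bounds.** The letters $C,c$ stand for positive constants that may change from line to line. From Section 4 on they may depend on a number $a$ introduced there, but on nothing else. We write $d(\cdot,\cdot)$ for the total variation distance $\sup_E|P(E)-P'(E)|$ between two laws, or between the laws of two rv's.

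Let $W_n=\{N:n/2\le N\le2n\}$, and let $\max^\delta$ denote the maximum over $N,N'\in W_n$ with $|N-N'|\le\delta n$. Put

$$Y_N(t)=N[F_N(t)-t],\qquad R_N=\sup_t|F_N^{-1}(t)+F_N(t)-2t|,$$

$$D_n=n^{1/2}\max_{N\in W_n}\sup_t|F_N^{-1}(t)-t|.$$

For fixed $t$, $Y_N(t)$ is a mean zero random walk whose steps have modulus less than 1.

**Lemma 2.1.** *We have*

$$ED_n^2\le C,\qquad E\max_{N\in W_n}n^{1/2}R_N\le Cn^{-1/5}. \tag{2.1}$$

*Moreover, for $0<t<1$ and $1/n\le\delta\le1$,*

$$E\,{\max}^\delta\,n^{1/2}|F_N^{-1}(t)-F_{N'}^{-1}(t)|\le C(\delta^{1/4}+n^{-1/5}). \tag{2.2}$$

**Proof.** The quantity $N\sup|F_N^{-1}-I|=\sup_t|Y_N(t)|$ is a submartingale in $N$. The inequalities of Doob and of Dvoretzky, Kiefer and Wolfowitz (DKW) therefore give the first bound.

For the second we use Bahadur's argument [4]. With $x=F_N^{-1}(t)$,

$$|x+F_N(t)-2t|\le N^{-1}|Y_N(t)-Y_N(x)|+N^{-1}.$$

By DKW, $\sup|F_N^{-1}-I|\le N^{-9/20}$ outside an event of probability at most $2\exp(-2N^{1/10})$. Apply Bernstein's inequality to each interval of length at most $2N^{-9/20}$ with endpoints in $N^{-1}\mathbb Z$, and interpolate by monotonicity. This gives $P(R_N>N^{-7/10})\le C\exp(-cN^{1/20})$. Since $R_N\le2$, the second bound follows.

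For (2.2), cover $W_n$ by $C/\delta$ overlapping blocks of length $2\delta n$, so that every pair $N,N'$ considered lies in one block. Doob's inequality in each block yields

$$E\,{\max}^\delta\,|Y_N(t)-Y_{N'}(t)|^4\le C\delta^{-1}(\delta n)^2 .$$

Also $|1/N-1/N'|\le4\delta/n$, and $F_N^{-1}(t)-t$ differs from $-Y_N(t)/N$ by at most $R_N$. Now use (2.1). □

**Lemma 2.2.** *If $B$ has the Beta $(p,q)$ law and $m=p/(p+q)$, then*

$$d\big(B,\ N(m,\ m(1-m)/(p+q))\big)\le2(1/p+1/q)^{1/2}.$$

**Proof.** Let $s^2=m(1-m)/(p+q)$ and $Z=(B-m)/s$. For Lipschitz $u$, integration by parts gives

$$E[Zu(Z)]=E[B(1-B)u'(Z)]/[m(1-m)].$$

Let $\Phi$ be the standard normal law. For a Borel set $A$, the bounded solution of Stein's equation $u'(z)-zu(z)=1_A(z)-\Phi(A)$ has $|u'|\le2$. Hence

$$|P(Z\in A)-\Phi(A)|\le\frac{2E|B-m|}{m(1-m)}\le\frac{2s}{m(1-m)}=2(1/p+1/q)^{1/2}.\qquad\square$$

We also use the elementary bound

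$$d\big(N(m,s^2),N(m',s'^2)\big)\le|m-m'|/s+|\log(s/s')|. \tag{2.3}$$

In particular $V_n(t)\to N(0,t(1-t))$ in total variation, uniformly for $t$ in compact subsets of $(0,1)$.

**3. Microscopic sets.** Let $\omega_\nu(r)$ be the supremum of $|\nu|(J)$ over intervals $J$ of length at most $r$. Call $\nu$ a *Dini measure* if $\int_0^1\omega_\nu(r)\,dr/r<\infty$. For any nondecreasing $\omega\ge0$ and $0<\rho<1$,

$$\sum_{k\ge1}\omega(\rho^k)\le\frac1{\log(1/\rho)}\int_0^1\omega(r)\frac{dr}r\le\sum_{k\ge0}\omega(\rho^k). \tag{3.1}$$

**Lemma 3.1.** *Condition (C1) holds if and only if, for each $\eta>0$, $\nu$ becomes a Dini measure after the removal of a Borel set of $|\nu|$-measure less than $\eta$.*

**Proof.** We may take $\nu\ge0$. A Dini measure gives a microscopic set mass at most $\sum_{k\ge1}\omega_\nu(\epsilon^k)$, which tends to 0 with $\epsilon$ by (3.1). This proves the "if" part.

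Now assume (C1). Fix $\rho$ and put $\nu_0=\nu$. Choose successively intervals $I_k$ of length $\rho^k$ with $\nu_{k-1}(I_k)\ge\frac12\omega_{\nu_{k-1}}(\rho^k)$, and let $\nu_k$ be the restriction of $\nu_{k-1}$ to the complement of $I_k$. Let $B(\rho)=\bigcup_kI_k$. The restriction $\nu'$ of $\nu$ to the complement of $B(\rho)$ satisfies

$$\sum_{k\ge1}\omega_{\nu'}(\rho^k)\le2\sum_{k\ge1}\nu_{k-1}(I_k)=2\nu(B(\rho))<\infty,$$

so $\nu'$ is a Dini measure.

Take $\rho_j=2^{-4^j}$, and give the $k$th interval of $B(\rho_j)$ the index $i=2^j(2k-1)$. These indices are distinct. The interval with index $i$ has length at most $\epsilon^i$ as soon as $2^{-2^{j-1}}\le\epsilon$. Hence $\limsup_jB(\rho_j)$ is microscopic, and (C1) forces $\nu(B(\rho_j))\to0$. □

**Remark.** Microscopic sets have Hausdorff dimension 0. Thus (C1) holds for absolutely continuous measures and for the middle-thirds Cantor measure. It fails if $\nu$ has an atom.

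Finite logarithmic energy does not imply (C1). By Theorem 1 of Quintino [11], there are intervals $I_k\subset\mathbb R$ of length $e^{-k}$, centered in $(0,1)$, for which $\limsup I_k$ has positive logarithmic capacity. This set carries a probability measure of finite energy. But every Dini measure vanishes on it, by (3.1) and the Borel–Cantelli lemma.

**4. The basic inequality.** In the next two lemmas $\nu$ is a probability measure carried by $[a,1-a]$, where $0<a<1/2$, and $0<r\le a/4$. Put

$$\tau_r(t)=(j-1)r\qquad\text{for } jr<t\le(j+1)r,$$

so that $r<t-\tau_r(t)\le2r$. Let $\mathcal F^N_s$ be the $\sigma$-field generated by $F_N^{-1}(u)$, $u\le s$. For a bounded Borel function $H$ on $(0,1)^2$ define

$$H_0^N(t)=H(t,F_N^{-1}(t)),\qquad H_r^N(t)=E\big[H_0^N(t)\mid\mathcal F^N_{\tau_r(t)}\big].$$

The conditional expectation is computed from the Beta transition law of the order statistics, so it is jointly measurable. When $H$ lies between two positive constants, let

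$$Z_r^N=\int\log H_r^N\,d\nu,\qquad Z_0^N=\int\log H_0^N\,d\nu .$$

**Lemma 4.1.** *If $0\le r'\le r/2$ and $\mathcal N$ is a finite set of sample sizes, then*

$$E\max_{N\in\mathcal N}(Z_{r'}^N-Z_r^N)^+\le2\omega_\nu(r)\log(1+\#\mathcal N).$$

**Proof.** Fix $N$. Let $w=\omega_\nu(r)$, $J_j=(jr,(j+1)r]$ and

$$\xi_j=\int_{J_j}\log(H_{r'}^N/H_r^N)\,d\nu .$$

Then $\xi_j$ is $\mathcal F^N_{(j+1)r}$-measurable. Since $\nu(J_j)\le w$, Jensen's inequality gives

$$e^{\xi_j/w}\le w^{-1}\int_{J_j}(H_{r'}^N/H_r^N)\,d\nu+1-\nu(J_j)/w .$$

For $r'>0$ we have $\tau_r\le\tau_{r'}$. So in all cases the ratio in the integral has conditional mean 1 given $\mathcal F^N_{(j-1)r}$, and

$$E[e^{\xi_j/w}\mid\mathcal F^N_{(j-1)r}]\le1 .$$

It follows that $E\exp(\sum\xi_j/w)\le1$ when the sum runs over even $j$ only, and likewise over odd $j$. By the Schwarz inequality,

$$E\exp[(Z_{r'}^N-Z_r^N)/2w]\le1 .$$

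Sum over $N\in\mathcal N$ and apply Jensen's inequality once more. □

**Lemma 4.2.** *If $|H|\le3$, $nr\ge4$, $1/n\le\delta\le1$ and $a\le t\le1-a$, then*

$$E\,{\max}^\delta\,|H_r^N(t)-H_r^{N'}(t)|\le Cr^{-1/2}(\delta^{1/4}+n^{-1/5}).$$

**Proof.** Let $\tau=\tau_r(t)$ and $y_N=F_N^{-1}(\tau)$. Given $\mathcal F^N_\tau$, the rv $F_N^{-1}(t)$ is distributed as $y_N+(1-y_N)B$, where $B$ is Beta $(p,q)$ with

$$p=\lceil Nt\rceil-\lceil N\tau\rceil,\qquad q=N+1-\lceil Nt\rceil .$$

Here $|p-N(t-\tau)|\le1$ and $|q-N(1-t)|\le1$. For $N\in W_n$, therefore, $p$ is of order $nr$ and $q$ is of order $n$. By Lemma 2.2 the conditional law is within $C(nr)^{-1/2}$ of $N(m_N,s_N^2)$, where

$$m_N=y_N+(1-y_N)\frac p{p+q},\qquad s_N^2=(1-y_N)^2\frac{pq}{(p+q)^3}.$$

By (2.1), outside an event of probability at most $C/n$ we have $y_N\le1-a/2$ for all $N\in W_n$. In that case $s_N\ge c(r/n)^{1/2}$, and for $|N-N'|\le\delta n$,

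$$|m_N-m_{N'}|\le|y_N-y_{N'}|+C/n,$$

$$|\log(s_N/s_{N'})|\le C\big[|y_N-y_{N'}|+\delta+(nr)^{-1}\big].$$

So (2.3) gives

$$|H_r^N(t)-H_r^{N'}(t)|\le C\big[(n/r)^{1/2}|y_N-y_{N'}|+\delta+(nr)^{-1/2}\big].$$

Apply (2.2) at the point $\tau$. □

Return now to an arbitrary finite signed measure $\nu$. Define

$$\Delta_n(\delta)=\sup_G\,E\max_{|N-n|\le\delta n}\Big|\int\big[G(t,F_N^{-1}(t))-G(t,F_n^{-1}(t))\big]\,d\nu(t)\Big|,$$

where $G$ ranges over all Borel functions on $(0,1)^2$ with $|G|\le1$. This quantity is the same for $\nu$ and $|\nu|$.

**Theorem 4.1.** *If (C1) holds, then*

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Delta_n(\delta)=0. \tag{4.1}$$

**Proof.** Removing mass $\eta$ from $\nu$ changes $\Delta_n(\delta)$ by at most $2\eta$. By Lemma 3.1 we may therefore assume that $\nu$ is a Dini probability measure carried by some $[a,1-a]$. Write $\omega=\omega_\nu$ and $r_l=2^{-2^l}$, so that $r_{l+1}=r_l^2$. Dini's condition gives

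$$\sum_l2^l\omega(r_l)<\infty. \tag{4.2}$$

Fix $k$ with $r_k\le a/4$, and fix $0<\lambda\le1$. Given $G$, take $H=e^{\lambda G}$, which lies in $[1/3,3]$. Let $M$ be the largest $l$ with $r_l\ge n^{-1/5}$. We take $n$ so large that $M>k$.

Suppose $k\le l<M$, and put $\delta_l=r_{l+1}^4\ge1/n$. Choose $\mathcal N_l\subset W_n$ with at most $C/\delta_l$ elements, such that every $N\in W_n$ is within $\delta_ln$ of one of them. By Lemma 4.2, the expected maximal change in $Z^N_{r_l}$ or $Z^N_{r_{l+1}}$ caused by moving $N$ to that element is at most

$$Cr_{l+1}^{-1/2}(r_{l+1}+n^{-1/5})\le Cr_l .$$

Lemma 4.1, applied to $\mathcal N_l$, now gives

$$E\max_{N\in W_n}(Z^N_{r_{l+1}}-Z^N_{r_l})^+\le C[2^l\omega(r_l)+r_l].$$

For the last step apply Lemma 4.1 to all of $W_n$. Since $n<r_{M+1}^{-5}$,

$$E\max_{N\in W_n}(Z^N_0-Z^N_{r_M})^+\le2\omega(r_M)\log(1+2n)\le C2^M\omega(r_M).$$

Adding these bounds, we obtain

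$$E\max_{N\in W_n}(Z_0^N-Z_{r_k}^N)^+\le\eta_k,\qquad\text{where }\eta_k=C\sum_{l\ge k}[2^l\omega(r_l)+r_l].$$

Now $Z_0^N=\lambda\int G_0^N\,d\nu$, while

$$\log H_r^N\le H_r^N-1\le\lambda G_r^N+\lambda^2 .$$

Using this for both $G$ and $-G$, we find

$$E\max_{N\in W_n}\Big|\int(G_0^N-G_{r_k}^N)\,d\nu\Big|\le\lambda+2\eta_k/\lambda .$$

Finally apply Lemma 4.2 to $G_{r_k}^N$. For $1/n\le\delta\le1/2$ this yields

$$\Delta_n(\delta)\le2\lambda+4\eta_k/\lambda+Cr_k^{-1/2}(\delta^{1/4}+n^{-1/5}).$$

Let $n\to\infty$, $\delta\to0$, $k\to\infty$ and $\lambda\to0$, in that order. By (4.2), $\eta_k\to0$. □

**5. Limiting distribution of the sample quantiles.** We next construct stopping rules that bring many quantiles close to prescribed lattices at once. The quantiles are treated one after another. Each wait is so much shorter than the previous one that it does not undo the earlier work.

**Lemma 5.1.** *Let $0<\rho\le1/2$ and $t_1,\ldots,t_K\in[a,1-a]$. For all sufficiently large $n$ there is a stopping time $S$, with $n\le S\le2n$ and $E(S-n)\le C\rho^2n$, such that*

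$$P\Big\{\operatorname{dist}\big(n^{1/2}[F_S^{-1}(t)-t],\ \rho^k\mathbb Z\big)>\rho^{k+1/2}\Big\}\le C\rho^{1/4}$$

*whenever $1\le k\le K$, $0<t<1$ and $|t-t_k|\le2\rho^{4k}$.*

**Proof.** Put $S_0=n$. Let $S_k$ be the first $N\ge S_{k-1}$ at which either $N=2n$, or $Y_N(t_k)$ is within distance 1 of the lattice $S_{k-1}n^{-1/2}\rho^k\mathbb Z$. Put $S=S_K$.

Between times $S_{k-1}$ and $S_k$ the walk $Y_N(t_k)$ cannot cross a lattice point. Hence

$$|Y_{S_k}(t_k)-Y_{S_{k-1}}(t_k)|\le2n^{1/2}\rho^k .$$

Wald's second identity gives $E(S_k-S_{k-1})\le Cn\rho^{2k}$, and so

$$E(S-S_k)\le Cn\rho^{2k+2},\qquad0\le k\le K. \tag{5.1}$$

In particular $P(S=2n)\le C\rho^2$. On the event $S<2n$, the rv

$$\zeta=n^{1/2}Y_{S_k}(t_k)/S_{k-1}$$

is within $n^{-1/2}$ of $\rho^k\mathbb Z$. Also

$$\big|n^{1/2}[F_S^{-1}(t)-t]+\zeta\big|\le\theta_1+\theta_2+\theta_3,$$

where

$$\theta_1=n^{1/2}R_S,\qquad\theta_2=n^{-1/2}|Y_S(t)-Y_{S_k}(t_k)|,\qquad\theta_3=n^{-1/2}|Y_{S_k}(t_k)|\cdot\frac{S-S_{k-1}}n .$$

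By (2.1), for large $n$ we have $n^{-1/2}+\theta_1\le\rho^{K+1}/2$ with probability at least $1-\rho$. By Wald's identity and (5.1),

$$E\theta_2^2\le2n^{-1}\big[\,|t-t_k|\,ES+E(S-S_k)\big]\le C\rho^{2k+2}.$$

Thus $\theta_2\le\rho^{k+1/2}/4$ with probability at least $1-C\rho$.

The first factor of $\theta_3$ has second moment at most 2, and the second has mean at most $C\rho^{2k}$. With probability at least $1-C\rho^{1/4}$ they are therefore at most $\rho^{-1/4}/4$ and $\rho^{2k-1/4}$ respectively. In that case $\theta_3\le\rho^{k+1/2}/4$. The three bounds add up to at most $\rho^{k+1/2}$. □

Let $A\subset[a,1-a]$ be nonempty, compact and microscopic, and let $0<\rho\le1/2$. Then $A$ is covered by finitely many open intervals $I_k$ with $|I_k|\le\rho^{4k}$. Hence there are points $t_1,\ldots,t_K\in A$ such that

$$\text{each }t\in A\text{ satisfies }|t-t_k|\le\rho^{4k}\text{ for some }k\le K. \tag{5.2}$$

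**Theorem 5.1.** *For every nonempty compact microscopic set $A\subset(0,1)$ there is a stopping rule $N_n$ such that*

$$\inf_{t\in A}d\big(F_{N_n}^{-1}(t),F_n^{-1}(t)\big)\to1 .$$

**Proof.** Fix $\rho$ and apply Lemma 5.1 to the points in (5.2). For $t\in A$, with $k$ as in (5.2), let

$$\Lambda=\{u:\operatorname{dist}(u,\rho^k\mathbb Z)\le\rho^{k+1/2}\}.$$

Then $n^{1/2}[F_S^{-1}(t)-t]\in\Lambda$ with probability at least $1-C\rho^{1/4}$. The $N(0,t(1-t))$ law gives $\Lambda$ mass at most $C\rho^{1/2}$. So, by Section 2, $P(V_n(t)\in\Lambda)\le C\rho^{1/2}$ for large $n$, uniformly in $t\in A$. The distance between the two laws is thus at least $1-C\rho^{1/4}$.

Now let $\rho$ decrease to 0 sufficiently slowly with $n$, and put $N_n=S$. Since $E(S-n)\le C\rho^2n$, we have $N_n/n\to_p1$. □

**Theorem 5.2.** *For a finite signed measure $\nu$ on $(0,1)$ the following are equivalent:*

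(i) *$|\nu|$ vanishes on every microscopic Borel set;*

(ii) *(4.1) holds;*

(iii) *for every random sample size,*

$$\int d\big(F_{N_n}^{-1}(t),F_n^{-1}(t)\big)\,d|\nu|(t)\to0; \tag{5.3}$$

(iv) *(5.3) holds for every stopping rule.*

**Proof.** Theorem 4.1 shows that (i) implies (ii).

Assume (ii). Each of $F_{N_n}^{-1}(t)$ and $F_n^{-1}(t)$ is one of the $X_i$, so both have densities, which may be taken jointly measurable in $(t,x)$. Let $G(t,x)$ be the sign of the difference of these densities. Then twice the integral in (5.3) equals

$$E\int\big[G(t,F_{N_n}^{-1}(t))-G(t,F_n^{-1}(t))\big]\,d|\nu|(t).$$

This is at most $\Delta_n(\delta)+2|\nu|((0,1))\,P(|N_n-n|>\delta n)$, and (iii) follows.

Clearly (iii) implies (iv). If (i) fails, then by inner regularity $|\nu|$ charges a compact microscopic set, and Theorem 5.1 contradicts (iv). □

**Remark.** By Section 2, the law of $F_n^{-1}(t)$ in (5.3) may be replaced by $N(t,t(1-t)/n)$. So (iii) is a local central limit theorem at random sample sizes.

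**6. Limiting distribution of $T_{N_n}$.** Like [14], we dominate the difference quotients of $g$, but we do not ask that they converge. Our condition is

**(C2)** there are $b>0$ and a $|\nu|$-integrable function $h$ such that, for $|\nu|$-a.e. $t$,

$$|g(x)-g(t)|\le h(t)|x-t|\quad\text{whenever }0<x<1\text{ and }|x-t|\le b .$$

Recall that $g$ has *approximate derivative* $g'(t)$ at $t$ if, for each $\epsilon>0$, the set

$$\{x:|g(x)-g(t)-g'(t)(x-t)|>\epsilon|x-t|\}$$

has Lebesgue density 0 at $t$.

**Theorem 6.1.** *Assume (C1) and (C2), and let $N_n$ be any random sample size.*

(a) *We have $n^{1/2}(T_{N_n}-T_n)\to_p0$. Hence any limit law of $N^{1/2}(T_N-\mu)$ is also the limit law of $N_n^{1/2}(T_{N_n}-\mu)$.*

(b) *If in addition $g$ has an approximate derivative $g'$ at $|\nu|$-a.e. point, then $\|L_{N_n}+g'U_{N_n}\|_\nu\to_p0$, and $N_n^{1/2}(T_{N_n}-\mu)$ converges in law to $N(0,\sigma^2)$, where*

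$$\sigma^2=\iint g'(s)g'(t)\,[\min(s,t)-st]\,d\nu(s)\,d\nu(t).$$

*When $N_n=n$, part (b) holds without (C1).*

**Proof.** Let $G_n$ be Borel functions with $|G_n(t,x)|\le2h(t)\,n^{1/2}|x-t|$ for $|\nu|$-a.e. $t$ and $|x-t|\le b$. On the event $D_n\le bn^{1/2}$, whose probability tends to 1, truncating $G_n$ at $\pm B$ changes $\int G_n(t,F_N^{-1}(t))\,d\nu$ by at most

$$\int(2hD_n-B)^+\,d|\nu|, \tag{6.1}$$

for every $N\in W_n$. By (2.1), (6.1) tends to 0 in probability as $B\to\infty$, uniformly in $n$. Theorem 4.1 applies to the truncated functions. Hence

$$\int\big[G_n(t,F_{N_n}^{-1}(t))-G_n(t,F_n^{-1}(t))\big]\,d\nu\to_p0, \tag{6.2}$$

and the same holds with $|\nu|$ in place of $\nu$. The choice $G_n(t,x)=n^{1/2}[g(x)-g(t)]$ proves (a).

For (b), note that $|g'|\le h$ a.e. $|\nu|$, and take

$$G_n(t,x)=n^{1/2}|g(x)-g(t)-g'(t)(x-t)| .$$

Where the approximate derivative exists, $u\mapsto G_n(t,t+n^{-1/2}u)$ tends to 0 in Lebesgue measure on bounded sets. Since $V_n(t)$ converges in total variation to a normal law, $G_n(t,F_n^{-1}(t))\to_p0$ at such $t$. Bounded convergence and (6.1) now give

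$$\|L_n-g'V_n\|_\nu\to_p0,$$

without use of (C1). Under (C1), (6.2) then gives $\|L_{N_n}-g'V_{N_n}\|_\nu\to_p0$. By (2.1) we may replace $V_{N_n}$ by $-U_{N_n}$.

Finally, $\int g'U_N\,d\nu$ is $N^{-1/2}$ times a sum of $N$ bounded i.i.d. rv's with mean 0 and variance $\sigma^2$. Anscombe's central limit theorem [2] completes the proof. □

**Remark.** Here is a case to which the derivative argument of [14] does not apply. Let $\nu$ be the middle-thirds Cantor measure. At the center of each interval $J$ removed at the $j$th step, erect a tent of height $|J|$ and base $|J|/(j+1)$. Let $g$ be $I$ plus the sum of these tents. Then (C2) holds with constant $h$. At every point of the Cantor set in $(0,1)$, $g$ has approximate derivative 1 but is not differentiable.

**7. A converse for a fixed function $g$.** In Theorem 5.2 the test functions may depend on $n$ and $t$. We now produce a failure with a single $g$. Say that a compact set $A$ *has gaps* if, for every $\kappa>1$, there are arbitrarily small $\epsilon$ such that no two points of $A$ are at a distance lying in $[\epsilon/\kappa,\kappa\epsilon]$. Finite sets have gaps.

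**Theorem 7.1.** *Let $\nu$ be a probability measure carried by a compact microscopic set $A\subset(0,1)$ that has gaps. There are an absolutely continuous function $g$ and a stopping rule $N_n$ with the following properties.*

(a) *$g$ satisfies (C2) with $h=2$, and has approximate derivative 1 at every point of $A$.*

(b) *$N^{1/2}(T_N-\mu)$ converges in law to $N(0,\sigma^2)$, with $\sigma^2>0$.*

(c) *$N_n^{1/2}(T_{N_n}-\mu)$ has no limit law.*

**Proof.** Let $A\subset[a,1-a]$. We construct $g=I+\sum_me_m$ in stages.

At stage $m\ge1$ let $\rho=\rho_m=4^{-m-1}$, and take $t_1,\ldots,t_K$ as in (5.2). Choose $n=n_m$ large enough for Lemma 5.1, and such that $\epsilon=\epsilon_m=n^{-1/2}$ has these properties:

- $\epsilon\le\rho^{4K}$ and $\epsilon<\epsilon_{m-1}/5$, where $\epsilon_0=a$;
- no two points of $A$ are at a distance lying in $[\epsilon\rho^{K+1},\epsilon/\rho]$;
- the $\epsilon$-neighborhood of $A$ has Lebesgue measure at most $\rho^{K+2}$.

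This is possible because $A$ has gaps and is a compact null set. The set $A$ then splits into at most $\rho^{K+2}/\epsilon$ clusters. They have diameter at most $\epsilon\rho^{K+1}$ and are at least $\epsilon/\rho$ apart.

Let $\chi(u)=[\min(u-1,2-u)]^+$ and $\psi(v)=[\min(1,3-v)]^+$. In each cluster pick a point $z$, and pick $k$ with $|z-t_k|\le\rho^{4k}$. Define

$$e_m(z+\epsilon u)=\epsilon\,\chi(u)\,\psi\big(\rho^{-k-1/2}\operatorname{dist}(u,\rho^k\mathbb Z)\big),\qquad1\le u\le2,$$

and put $e_m=0$ elsewhere.

The function $e_m$ has Lipschitz constant at most $\rho^{-K-1}$, so its total variation is at most $\rho_m$. Hence $e=\sum e_m$ is absolutely continuous. Also $0\le e_m\le\epsilon_m/2$, and $e_m$ is supported at distances between $\epsilon_m/2$ and $2\epsilon_m$ from $A$. The supports are therefore disjoint, and $0\le e\le\operatorname{dist}(\cdot,A)$. This gives (C2) with $h=2$.

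Each cluster contributes Lebesgue measure at most $C\rho_m^{1/2}\epsilon_m$ to $\{e_m\ne0\}$. For $t\in A$ this set misses $[t-r,t+r]$ if $r<\epsilon_m/2$, and otherwise meets it in measure at most $C\rho_m^{1/2}r$. Since $\sum\rho_m^{1/2}<\infty$, the set $\{e\neq0\}$ has density 0 at $t$. This proves (a). Then (b) follows from the last assertion of Theorem 6.1.

For $n=n_m$ let $N_n$ be the stopping time $S$ of Lemma 5.1. For all other $n$ let $N_n=n$. Work along $n=n_m$, and put

$$v(t)=n^{1/2}[F_S^{-1}(t)-t].$$

If $t$ is in the cluster of $z$, then $|t-t_k|\le2\rho^{4k}$, and $u=n^{1/2}[F_S^{-1}(t)-z]$ differs from $v(t)$ by at most $\rho^{K+1}$. By Lemma 5.1, with probability at least $1-C\rho^{1/4}$ we have $\operatorname{dist}(u,\rho^k\mathbb Z)\le2\rho^{k+1/2}$. In that case

$$n^{1/2}e(F_S^{-1}(t))\ge\chi(u)\ge\chi(v(t))-\rho .$$

Now $e\ge0$ everywhere, $e=0$ on $A$, and $\int|v-V_n|\,d\nu\to_p0$ by (2.2). Therefore

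$$n^{1/2}(T_S-\mu)\ge\int[V_n+\chi(V_n)]\,d\nu-o_p(1).$$

The right side converges in law to $\int[V+\chi(V)]\,d\nu$, where $V$ is a Brownian bridge. This limit has positive mean, so it is not stochastically smaller than $N(0,\sigma^2)$. Hence $N_n^{1/2}(T_{N_n}-\mu)$ does not tend to $N(0,\sigma^2)$ along $n_m$. By (b) it does so along the remaining integers, and (c) follows. □

**Corollary 7.1.** *Let $\varphi$ be continuous, concave and strictly increasing on $[0,1]$, with $\varphi(0)=0$. The conclusion of Theorem 6.1(a) holds for all $\nu$ with $\omega_\nu=O(\varphi)$, all $g$ satisfying (C2), and all random sample sizes, if and only if*

$$\int_0^1\varphi(r)\,\frac{dr}r<\infty .$$

**Proof.** Sufficiency follows from Lemma 3.1 and Theorem 6.1.

Suppose the integral diverges. Normalize so that $\varphi(1/2)=1$, and define $\ell_j$ by $\varphi(\ell_j)=2^{-j}$. Concavity gives $\ell_{j+1}\le\ell_j/2$. Starting from $[1/4,3/4]$, replace each interval of length $\ell_j$ by two closed intervals of length $\ell_{j+1}$, centered in its two halves. Let $A$ be the limiting set, and let $\nu$ give mass $2^{-j}$ to each interval of generation $j$. An interval of length $r\in[\ell_{j+1},\ell_j]$ overlaps at most two intervals of generation $j$. Hence $\omega_\nu(r)\le4\varphi(r)$.

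Divergence of the integral implies $\sum_j2^{-j}\log(\ell_j/\ell_{j+1})=\infty$, so the ratios $\ell_j/\ell_{j+1}$ are unbounded. No two points of $A$ are at a distance strictly between $\ell_{j+1}$ and $\ell_j/2-\ell_{j+1}$. Thus $A$ has gaps.

Given $0<\epsilon<1/2$, let $j(k)$ be the least $j$ with $\ell_j\le\epsilon^k$. Then $2^{-j(k)}\ge\varphi(\epsilon^k)/2$, so $\sum_k2^{-j(k)}=\infty$ by (3.1). Let $I_k$ be the leftmost interval of generation $j(k)$ that is not contained in one of $I_1,\ldots,I_{k-1}$. These intervals do not overlap, and $\nu(I_k)=2^{-j(k)}$. The selection must therefore stop after finitely many steps, and it stops only when $A$ is covered. So $A$ is microscopic, and Theorem 7.1 applies. □

For example, under (C2) a random sample size is harmless if $\omega_\nu(r)=O((\log1/r)^{-\gamma})$ for some $\gamma>1$. It need not be harmless when $\gamma=1$.

**8. Comparison with other results.** Anscombe [2] introduced the continuity condition under which a limit law survives a random index. Aldous [1] showed that this condition is also necessary if all random indices are allowed; see [7] for later refinements. Those theorems leave the condition to be checked in each case. For order statistics, the results of Shorack [14], which build on Pyke and Shorack [10], and the invariance principle of Sen [13] use smoothness of $g$ or of the weights. Theorem 4.1 verifies the condition for all bounded measurable functions at once. We know of no earlier result of this kind, and of no earlier connection between random sample sizes and microscopic sets.

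At fixed sample sizes, convergence of sample quantiles in total variation is classical; see Reiss [12]. Beare and Kaji [5] characterize the convergence in law of $L_N$ in $L^1$ when $g$ is a quantile function and $\nu$ is Lebesgue measure.

Several of our tools are borrowed. The proof of Lemma 2.2 is the method of Cacoullos, Papathanasiou and Utev [8]. The splitting into alternate blocks in Lemma 4.1 is in the manner of Hoeffding [9], and Theorem 4.1 is a chaining argument. Lemma 3.1 is an elementary covering argument, for which we claim no novelty. The general theme, that a well chosen index can reveal behavior never seen at a fixed one, also appears in the work of Benjamini, Häggström, Peres and Steif [6] on dynamical sequences.

Two limitations should be noted. We treat only finite $\nu$ and weights generated by $\nu$, so the conditions of [14] on the extreme order statistics are not improved. Also, for the statistics (1.1) with one fixed $g$, necessity is proved only in the forms of Theorem 7.1 and Corollary 7.1. We have not determined the exact class of individual measures $\nu$ for that narrower problem.
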